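\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\renyi}{\mathcal{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A generalized entropy power inequality\\ with Barenblatt extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every order $1<p<\infty$ and every dimension we prove a sharp entropy power inequality for independent random vectors with densities in $L^p$. Equality holds exactly for Barenblatt profiles, up to translations and a common volume preserving linear map. The summands are measured by the R\'enyi entropy of order $p$. The sum is measured by a different, explicit entropy: the one that the corresponding sum of Barenblatt profiles maximizes at given variance. This gives a valid form of a conjecture of Wang and Madiman, which is known to fail when the R\'enyi entropy is used on both sides. The proof rests on a convolution functional that is monotone along the porous medium equation, and it also yields a Riesz--Sobolev type inequality in non-integer dimension.
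\end{abstract}

\begin{IEEEkeywords}
entropy power inequality, R\'enyi entropy, generalized entropy, Barenblatt profile, porous medium equation, Riesz--Sobolev inequality
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{wo} classical theorems govern the entropy power $\N(X)=\exp(2\Hc(X)/d)$ of a random vector $X$ in $\R^d$ with density $f$ and Shannon entropy $\Hc(X)=-\int f\log f\,\dd x$. The first is the entropy power inequality (EPI) of Shannon and Stam \cite{Sha48,Sta59},
\begin{equation}\label{epi}
 \N(X_1+\dots+X_n)\geq \N(X_1)+\dots+\N(X_n)
\end{equation}
for independent summands. The second is Costa's concavity of $\N$ along the heat flow \cite{Cos85}. Both can be proved by differentiating along that flow, and both are equalities for its self-similar solutions, the Gaussians.

Throughout the paper we fix $1<p<\infty$. The R\'enyi entropy and its power are
\begin{equation*}
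 \renyi_p(X)=\frac1{1-p}\log\int_{\R^d}f^p\,\dd x\,,\qquad \B_p(X)=\exp\Big(\frac2d\renyi_p(X)\Big).
\end{equation*}
Here the concavity theorem has an exact counterpart. Savar\'e and Toscani \cite{SaTo14} showed that a suitable power of $\B_p$ is concave along the porous medium equation
\begin{equation}\label{pme}
 \partial_tu=\Delta u^p\,.
\end{equation}
Bukal \cite{Buk22} extended this to the Sharma--Mittal entropy powers, which include $\B_p$ itself. The flows there are the $L^2$-Wasserstein gradient flows of the Sharma--Mittal entropies, and they are time changes of \eqref{pme}. The role of the Gaussians is taken by the Barenblatt profiles
\begin{equation*}
 U_s(x)=(s-|x|^2)_+^{\beta}\,,\qquad \int_{\R^d}U_s\,\dd x=\kappa s^\nu\,,\qquad \beta=\frac1{p-1}\,,\quad \nu=\beta+\frac d2\,,
\end{equation*}
where $s>0$ and $\kappa=\int U_1\,\dd x$. Given positive numbers $\s=(s_1,\dots,s_n)$, we always denote by $Y_1,\dots,Y_n$ independent random vectors with densities $U_{s_i}/(\kappa s_i^\nu)$, and we put $Y=Y_1+\dots+Y_n$.

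The inequalities with which the concavity is paired in \cite{Buk22} are of a different nature. Inequality \eqref{epi} is false for $\B_p$. Bobkov and Chistyakov \cite{BoCh15} proved it with an additional constant, and Bobkov and Marsiglietti \cite{BoMa17} with an additional exponent. The constant and the exponent were improved in \cite{RaSa16,Li18}. Wu and Li \cite{WuLi26} recently showed that the improved values are the best ones valid in all dimensions, and that equality never occurs. These inequalities come from Young's inequality, and neither equation \eqref{pme} nor its profiles play a part in them.

Wang and Madiman \cite[Conjecture IV.3]{WaMa14} proposed the natural sharp statement: if $\renyi_p(X_i)=\renyi_p(Y_i)$ for all $i$, then
\begin{equation}\label{wm}
 \renyi_p(X_1+\dots+X_n)\geq\renyi_p(Y_1+\dots+Y_n)\,.
\end{equation}
This holds at the limiting orders $p=1$ and $p=\infty$ \cite{MMX17}, but Jaye, Livshyts, Paouris and Pivovarov \cite{JLPP19} disproved it for $d=1$ and $p=n=2$. One feature of the Gaussian case is missing: $Y$ does not have a Barenblatt density, so $\renyi_p$ is not the entropy adapted to it. Johnson and Vignat \cite{JoVi07} restored stability of the family by modifying the convolution. We keep the ordinary sum of independent vectors, and measure it by the entropy that is adapted to $Y$.

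There is a standard way of attaching an entropy to a decreasing profile $g(|x|^2)$, see \cite{CJMTU01}. It is the concave functional
\begin{equation}\label{gen}
 \int_{\R^d}\int_0^{f(x)}g^{-1}(w)\,\dd w\,\dd x\,,
\end{equation}
which $g(|x|^2)$ maximizes at given mass and second moment. For the Gaussian with covariance $\sigma^2I$ it equals $2\sigma^2(\Hc(X)+1-\frac d2\log 2\pi\sigma^2)$. Hence Lieb's equivalent form of \eqref{epi} \cite{Lie78} can be read as follows: \emph{the entropies \eqref{gen} attached to Gaussians are superadditive, when the sum is given the convolution of the profiles of the summands}. We show that the same sentence is true for Barenblatt profiles.

To write down the profile of $Y$ we use Kingman's random addition \cite{Kin63}. For $\gamma>0$ and $a,b>0$ let
\begin{equation*}
 a\oplus_\gamma b=a+b+2\sqrt{ab}\,\Theta\,,
\end{equation*}
where $\Theta$ has density proportional to $(1-\theta^2)^{\gamma-1/2}$ on $(-1,1)$, and each addition uses a new independent $\Theta$. If $2\gamma+2$ is an integer, this is the squared length of a sum of two independent isotropic vectors in $\R^{2\gamma+2}$ with squared lengths $a$ and $b$.

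\begin{definition}\label{def}
Let $\rho=s_1\oplus_\nu\dots\oplus_\nu s_n$ and
\begin{equation}\label{profile}
 g_\s(z)=\E\,\frac{(\rho-z)_+^\beta}{\kappa\rho^\nu}\,,\qquad z\in\R\,.
\end{equation}
For $X$ with density $f\in L^p(\R^d)$, let $\Hc_\s(X)$ be the entropy \eqref{gen} with $g=g_\s$. Its entropy power is
\begin{equation*}
 \B_\s(X)=\lambda^2\sum_{i=1}^n\B_p(Y_i)\,,\qquad\text{where $\lambda>0$ solves }\ \Hc_\s(X/\lambda)=\Hc_\s(Y)\,,
\end{equation*}
and its relative entropy is $\D_\s(X)=\Hc_\s(Y)-\Hc_\s(X)+\E|X|^2-\E|Y|^2$.
\end{definition}

We check in Section \ref{sec:ent} that these quantities are well defined and that $g_\s(|x|^2)$ is the density of $Y$. For example, for $d=1$, $p=2$ and $\s=(1,1)$ it is $\frac3{160}(2-|x|)_+^3(x^2+6|x|+4)$. For a single parameter $s$ we get an affine function of the Tsallis entropy,
\begin{equation}\label{tsallis}
 \Hc_s(X)=s-\frac{(\kappa s^\nu)^{p-1}}p\int_{\R^d}f^p\,\dd x\,.
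\end{equation}
In that case the entropy power of Definition \ref{def} is the R\'enyi entropy power $\B_p$, and $\D_s$ is the Ralston--Newman relative entropy \cite{New84,Ral84}. Our main result is the following.

\begin{theorem}\label{tm:main}
Let $1<p<\infty$, $d\geq1$, $n\geq2$ and $s_1,\dots,s_n>0$. If $X_1,\dots,X_n$ are independent random vectors with densities in $L^p(\R^d)$, then
\begin{equation}\label{main}
 \Hc_\s(X_1+\dots+X_n)\geq\Hc_{s_1}(X_1)+\dots+\Hc_{s_n}(X_n)\,.
\end{equation}
Equality holds if and only if there are a matrix $A$ with $|\det A|=1$ and vectors $v_i$ such that each $X_i$ has the law of $AY_i+v_i$.
\end{theorem}

\begin{corollary}\label{cor}
Let $X_1,\dots,X_n$ be as in Theorem \ref{tm:main}.

(a) Choose $s_i$ so that $\renyi_p(Y_i)=\renyi_p(X_i)$. Then $\Hc_\s(X_1+\dots+X_n)\geq\Hc_\s(Y_1+\dots+Y_n)$, or equivalently
\begin{equation}\label{power}
 \B_\s(X_1+\dots+X_n)\geq\B_p(X_1)+\dots+\B_p(X_n)\,.
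\end{equation}

(b) If the $X_i$ are centered and have finite variance, then for every $\s$
\begin{equation*}
 0\leq\D_\s(X_1+\dots+X_n)\leq\D_{s_1}(X_1)+\dots+\D_{s_n}(X_n)\,.
\end{equation*}
\end{corollary}

Thus \eqref{wm} holds once $\renyi_p$ is replaced there by $\Hc_\s$, and \eqref{power} needs neither a constant nor an exponent.

Stam's proof of \eqref{epi} uses that the heat flow commutes with convolution. The flow \eqref{pme} does not, but it has a monotone convolution functional nevertheless. For $\tau_0,\dots,\tau_n>0$ put
\begin{equation*}
 \Lambda(\tau_0,\dots,\tau_n)=(\tau_0\cdots\tau_n)^\beta\;\E\big[(\tau_0\oplus_\beta\dots\oplus_\beta\tau_n)^{-\beta}\big],
\end{equation*}
and let $\Lambda=0$ if some $\tau_i$ vanishes. Let $\V=\{(x_0,\dots,x_n)\in(\R^d)^{n+1}:\sum x_i=0\}$, with measure $\dd x_1\cdots\dd x_n$, and define
\begin{equation*}
 \Q(u_0,\dots,u_n)=\int_\V\Lambda\big(u_0(x_0)^{p-1},\dots,u_n(x_n)^{p-1}\big)\,.
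\end{equation*}
We call $(a_0,\dots,a_n)$ \emph{admissible} if all $a_i$ are positive and each $\sqrt{a_i}$ is strictly less than the sum of the other square roots. Equivalently, the $a_i$ are the squared lengths of the nonzero sides of a closed planar polygon not contained in a line.

\begin{theorem}\label{tm:flow}
Let $1<p<\infty$ and $n\geq2$, and let $u_0,\dots,u_n\in L^1(\R^d)$ be nonnegative, with masses $\kappa s_0^\nu,\dots,\kappa s_n^\nu>0$.

(i) $\Q$ is nondecreasing in time when each $u_i$ evolves by \eqref{pme}.

(ii) $\Q(u_0,\dots,u_n)\leq\Q(U_{s_0},\dots,U_{s_n})$.

(iii) If $(s_0,\dots,s_n)$ is admissible, equality holds in (ii) if and only if
\begin{equation}\label{elliptic}
 u_i(x)=|\det A|\,U_{s_i}\big(A(x-v_i)\big)\quad\text{a.e.},\qquad i=0,\dots,n\,,
\end{equation}
with $A$ invertible and $v_0+\dots+v_n=0$.
\end{theorem}

Two remarks place Theorem \ref{tm:flow} in the literature.

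First, suppose that $k=2\beta$ is an integer. Up to a constant, $\Q$ is then the value at the origin of the convolution of the indicators of the sets $\{(x,y)\in\R^d\times\R^k:|y|^k<u_i(x)\}$. So for $p=1+2/k$, part (ii) is a case of the Riesz--Sobolev inequality in $\R^{d+k}$ \cite{BLL74}, whose equality cases are due to Burchard \cite{Bur96}. This passage from functions to sets is a known way to deduce functional inequalities from geometric ones \cite{Kla07}. For all other $p$ there is no such space, and Theorem \ref{tm:flow} takes the place of these results in the dimension $d+2\beta$.

Second, proving convolution inequalities by heat flow monotonicity is an established method \cite{CLL04,BCCT08,Tos14}. Fast diffusion was used for the Hardy--Littlewood--Sobolev inequality in \cite{CCL10}, and Christ \cite{Chr17} uses a monotone flow for the Riesz--Sobolev functional that is pieced together from Steiner symmetrizations. To our knowledge part (i) is new even for integer $k$. There it has a heuristic explanation in the spirit of the transport--collapse scheme \cite{Bre84}. A small shear of the sets in the $x$ direction preserves the functional, symmetrization in $y$ increases it, and on average the two steps move $u_i$ by a multiple of $\Delta u_i^p$. The proof below does not use this picture.

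Section \ref{sec:ent} collects the properties of the entropies $\Hc_\s$. Theorem \ref{tm:flow} is proved in Section \ref{sec:flow}, and Theorem \ref{tm:main} is deduced from it in Section \ref{sec:main}.

\section{Sums of Barenblatt profiles and their entropies}\label{sec:ent}

We need a few classical facts about $\oplus_\gamma$. The normalized Bessel function
\begin{equation*}
 j_\gamma(z)=\sum_{k\geq0}\frac{(-z)^k}{k!\,(\gamma+1)_k}=\E\cos(2\sqrt z\,\Theta)\,,
\end{equation*}
where $(\cdot)_k$ is the rising factorial, solves $zj_\gamma''+(\gamma+1)j_\gamma'+j_\gamma=0$. It is bounded on $[0,\infty)$, and so is each of its derivatives. Gegenbauer's product formula (see \cite{Kin63}) and termwise integration give, for $\xi\geq0$ and $\eps>0$,
\begin{align}
 \E\,j_\gamma\big((a\oplus_\gamma b)\xi\big)&=j_\gamma(a\xi)\,j_\gamma(b\xi)\,,\label{product}\\
 \int_0^\infty j_\gamma(a\xi)\,e^{-\eps\xi}\xi^\gamma\,\dd\xi&=\Gamma(\gamma+1)\,\eps^{-\gamma-1}e^{-a/\eps}\,.\label{weber}
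\end{align}
By \eqref{weber}, the function $\xi\mapsto\E j_\gamma(S\xi)$ determines the Laplace transform of a random variable $S\geq0$. Hence $\oplus_\gamma$ is commutative and associative in law. Moreover,
\begin{equation}\label{newton}
 \E(a\oplus_\gamma b)=a+b\,,\qquad \E\big[(a\oplus_\gamma b)^{-\gamma}\big]=\max(a,b)^{-\gamma}\,.
\end{equation}
The second identity is Newton's theorem. For $a\neq b$ it follows from the generating function and the orthogonality of the Gegenbauer polynomials. For $a=b$ it follows by dominated convergence, since $a\oplus_\gamma b\geq a(1-\Theta^2)$.

We will also use the following positivity property.
\begin{itemize}
\item[(A)] For $n\geq2$, the variable $a_1\oplus_\gamma\dots\oplus_\gamma a_n$ has a density. Its value at $a_0$ is a lower semicontinuous function of $(a_0,\dots,a_n)\in(0,\infty)^{n+1}$, and is positive at admissible tuples.
\end{itemize}
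For $n=2$ this is read off from the density of $\Theta$. The general case follows by induction, using Fatou's lemma for the semicontinuity. For the positivity, note that if $(a_0,\dots,a_n)$ is admissible and $n\geq3$, then $(b,a_1,\dots,a_{n-1})$ and $(a_0,b,a_n)$ are both admissible for all $b$ in a nonempty open interval.

\begin{proposition}\label{prop:bar}
The density of $Y$ is $g_\s(|x|^2)$. Furthermore, with $m_i=\kappa s_i^\nu$,
\begin{equation}\label{value}
 \Q(U_{s_0},\dots,U_{s_n})=m_1\cdots m_n\;\E\min\Big(1,\frac{m_0}{\kappa\rho^\nu}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $V$ have density $U_1/\kappa$ and be independent of $\rho$. Then $|V|^2$ has the beta law with parameters $d/2$ and $\beta+1$, so
\begin{equation*}
 \E\big[|V|^{2k}(1-|V|^2)^l\big]=\frac{(d/2)_k\,(\beta+1)_l}{(\nu+1)_{k+l}}\,.
\end{equation*}
The spherical mean of $e^{2\mathrm i\zeta\cdot x}$ is $\sum_k(-|\zeta|^2|x|^2)^k/(k!\,(d/2)_k)$. Multiplying the series we obtain
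\begin{equation*}
 \E\Big[e^{2\mathrm i\zeta\cdot\sqrt sV}j_\beta\big(s(1-|V|^2)\xi\big)\Big]=\sum_{k,l}\frac{(-s)^{k+l}|\zeta|^{2k}\xi^l}{k!\,l!\,(\nu+1)_{k+l}}=j_\nu\big(s(|\zeta|^2+\xi)\big).
\end{equation*}
Let $\Sigma^*=(s_1-|Y_1|^2)\oplus_\beta\dots\oplus_\beta(s_n-|Y_n|^2)$. Using \eqref{product}, first for $\gamma=\beta$ and then for $\gamma=\nu$, we find
\begin{equation*}
 \E\big[e^{2\mathrm i\zeta\cdot Y}j_\beta(\Sigma^*\xi)\big]=\prod_{i=1}^nj_\nu\big(s_i(|\zeta|^2+\xi)\big)=\E\,j_\nu\big(\rho(|\zeta|^2+\xi)\big).
\end{equation*}
By \eqref{weber} this transform determines the joint law. Therefore
\begin{equation}\label{joint}
 (Y,\Sigma^*)\ \text{ has the law of }\ \big(\sqrt\rho\,V,\ \rho(1-|V|^2)\big),
\end{equation}
which proves the first claim. Next, \eqref{newton} allows us to write
\begin{equation}\label{lambda}
 \Lambda(\tau_0,\dots,\tau_n)=(\tau_1\cdots\tau_n)^\beta\;\E\min\big(1,\tau_0^\beta/\Sigma^\beta\big)\,,\qquad\Sigma=\tau_1\oplus_\beta\dots\oplus_\beta\tau_n\,.
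\end{equation}
Together with \eqref{joint} this gives
\begin{equation*}
 \frac{\Q(U_{s_0},\dots,U_{s_n})}{m_1\cdots m_n}=\E\min\Big(1,\frac{U_{s_0}(Y)}{(\Sigma^*)^\beta}\Big)=\E\Big[\frac1{\kappa\rho^\nu}\int_{\R^d}\min(U_\rho,U_{s_0})\,\dd x\Big],
\end{equation*}
which is \eqref{value}, because $\min(U_\rho,U_{s_0})=U_{\min(\rho,s_0)}$.
\end{proof}

We now justify Definition \ref{def}. The essential supremum of $\rho$ is $L=(\sum_{i=1}^n\sqrt{s_i})^2$, and $\E\rho^{-\nu}<\infty$ by \eqref{newton}. So $g=g_\s$ is a continuous decreasing bijection from $(-\infty,L]$ onto $[0,\infty)$, and $g^{-1}$ denotes its inverse. Since $g(z)\geq c(-z)_+^\beta$ with $c>0$,
\begin{equation}\label{growth}
 -Cw^{p-1}\leq g^{-1}(w)\leq L\,.
\end{equation}
Thus $\Hc_\s(X)$ is finite when $f\in L^p$. The function
\begin{equation*}
 \lambda\mapsto\Hc_\s(X/\lambda)=\int_{\R^d}f(x)\int_0^1g^{-1}\big(\lambda^dwf(x)\big)\,\dd w\,\dd x
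\end{equation*}
is continuous and decreases strictly from $L$ to $-\infty$. Hence $\B_\s$ is well defined and homogeneous of order two, and
\begin{equation}\label{equiv}
 \B_\s(X)\geq\sum_{i=1}^n\B_p(Y_i)\quad\Longleftrightarrow\quad\Hc_\s(X)\geq\Hc_\s(Y)\,.
\end{equation}
Finally, the monotonicity of $g^{-1}$ gives
\begin{equation*}
 \D_\s(X)=\int_{\R^d}\int_{g(|x|^2)}^{f(x)}\big(|x|^2-g^{-1}(w)\big)\,\dd w\,\dd x\geq0\,,
\end{equation*}
so $Y$ maximizes $\Hc_\s$ at given second moment.

Corollary \ref{cor} now follows from Theorem \ref{tm:main}, whose equality case gives $\Hc_\s(Y)=\sum\Hc_{s_i}(Y_i)$. For (a), use \eqref{tsallis} and \eqref{equiv}. For (b), use that second moments of independent centered vectors add.

\section{Proof of Theorem \ref{tm:flow}}\label{sec:flow}

We use the following standard facts on nonnegative solutions of \eqref{pme}, for which we refer to \cite{Vaz07}.
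\begin{itemize}
\item[(P1)] Integrable data have a unique solution in $C([0,\infty);L^1)$. The flow preserves mass, is a contraction in $L^1$ and does not increase the supremum. Bounded data with compact support have uniformly bounded support on bounded time intervals. The contraction and the maximum principle also hold on a torus, where smooth positive data have smooth positive solutions.
\item[(P2)] Solutions with integrable data are bounded for $t\geq t_0>0$. Bounded solutions satisfy interior H\"older estimates in $(x,t)$ that depend on the solution only through its bound, and they are smooth where they are positive. If $u(x,t)>0$ and $t'>t>0$, then $u(x,t')>0$.
\item[(P3)] There is a function $\lambda(t)\to\infty$, depending only on $p$ and $d$, such that every solution of mass $\kappa s^\nu$ satisfies $\lambda(t)^du(\lambda(t)\,\cdot\,,t)\to U_s$ as $t\to\infty$, in $L^1$ and uniformly.
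\end{itemize}

We begin with two properties of $\Q$. As a function of the variables $u_i=\tau_i^\beta$, the kernel $\Lambda$ is symmetric and homogeneous of degree $n$. Hence $\Q$ is invariant under the transformations
\begin{equation}\label{affine}
 u_i\mapsto|\det A|\,u_i\big(A(\cdot-v_i)\big)\,,\qquad A\text{ invertible},\quad v_0+\dots+v_n=0\,.
\end{equation}
By \eqref{lambda} and \eqref{newton}, $\Lambda$ is Lipschitz in $u_0$ with constant $u_1\cdots u_n\,\E\Sigma^{-\beta}\leq u_1\cdots u_{n-1}$. Any $n$ of the $x_i$ can serve as coordinates on $\V$, so
\begin{equation}\label{lip}
 |\Q(u_0,u_1,\dots,u_n)-\Q(\tilde u_0,u_1,\dots,u_n)|\leq\|u_0-\tilde u_0\|_1\|u_1\|_1\cdots\|u_{n-1}\|_1\,,
\end{equation}
and likewise in the other arguments. In particular $\Q$ is finite and continuous on $L^1$. The definition of $\Q$ and the bound \eqref{lip} carry over to any torus.

The following dissipation inequality is the core of the paper.

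\begin{proposition}\label{prop:diss}
There is a lower semicontinuous function $W:(0,\infty)^{n+1}\to[0,\infty]$, positive at admissible tuples, with the following property. Let $u=(u_0,\dots,u_n)$ be solutions of \eqref{pme} with nonnegative integrable data, and write $\tau_i=u_i(x_i,t)^{p-1}$. Then for $0<t_1<t_2$
\begin{equation}\label{diss}
 \Q(u(t_2))-\Q(u(t_1))\geq p\int_{t_1}^{t_2}\!\!\int W(\tau_0,\dots,\tau_n)\,\big|\nabla\tau_0+\dots+\nabla\tau_n\big|^2\,\dd t\,,
\end{equation}
where the inner integral is over the part of $\V$ on which all $\tau_i$ are positive.
\end{proposition}

\begin{proof}
\emph{Step 1: a smooth kernel.} For $\eps>0$ and $\tau\in(0,\infty)^{n+1}$ define the smooth functions
\begin{equation*}
 \Lambda_\eps(\tau)=\frac1{\Gamma(\beta)\Gamma(\beta+1)}\int_0^\infty\Big(\prod_{i=0}^n\tau_i^\beta j_\beta(\tau_i\xi)\Big)e^{-\eps\xi}\xi^{\beta-1}\,\dd\xi\,,\qquad W_\eps=-\partial_\eps\Lambda_\eps\,.
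\end{equation*}
With $S=\tau_0\oplus_\beta\dots\oplus_\beta\tau_n$, formulas \eqref{product} and \eqref{weber} give
\begin{equation}\label{weps}
 W_\eps(\tau)=\frac{(\tau_0\cdots\tau_n)^\beta}{\Gamma(\beta)\,\eps^{\beta+1}}\;\E\,e^{-S/\eps}>0\,.
\end{equation}
Since $\Lambda_\eps\to0$ as $\eps\to\infty$, integration in $\eps$ shows that $\Lambda_\eps\uparrow\Lambda$ as $\eps\downarrow0$.

Write $\partial_i=\partial/\partial\tau_i$ and $M_i=\beta\Lambda_\eps-\tau_i\partial_i\Lambda_\eps$. We claim that
\begin{equation}\label{ident}
 \partial_iM_i=W_\eps\,,\qquad\sum_{i\neq k}M_i=\tau_k\partial_k\Lambda_\eps-\eps W_\eps\,.
\end{equation}
The first identity holds because $\phi(z)=z^\beta j_\beta(z\xi)$ solves $(\beta-1)\phi'-z\phi''=\xi\phi$. The second is Euler's relation $\sum_i\tau_i\partial_i\Lambda_\eps-\eps W_\eps=n\beta\Lambda_\eps$ for the homogeneity $\Lambda_{c\eps}(c\tau)=c^{n\beta}\Lambda_\eps(\tau)$.

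\emph{Step 2: differentiation along the flow.} Suppose for now that the $u_i$ are smooth positive solutions on a torus, so that $\V$ is compact and
\begin{equation*}
 \partial_t\tau_k=p\big(\tau_k\Delta\tau_k+\beta|\nabla\tau_k|^2\big).
\end{equation*}
For $i\neq k$ the operator $\nabla_{x_k}-\nabla_{x_i}$ is tangent to $\V$. Hence $(\nabla_{x_k}-\nabla_{x_i})\cdot(M_i\nabla\tau_k)$ has integral zero, that is,
\begin{equation*}
 \int_\V\big(M_i\Delta\tau_k+\partial_kM_i\,|\nabla\tau_k|^2\big)=\int_\V W_\eps\,\nabla\tau_i\cdot\nabla\tau_k\,.
\end{equation*}
We sum over $i\neq k$ and use \eqref{ident}, whose first part also says that $\partial_k(\tau_k\partial_k\Lambda_\eps)=\beta\partial_k\Lambda_\eps-W_\eps$. The result is
\begin{equation*}
 \int_\V\partial_k\Lambda_\eps\,\big(\tau_k\Delta\tau_k+\beta|\nabla\tau_k|^2\big)=\int_\V W_\eps\nabla\tau_k\cdot\sum_{i=0}^n\nabla\tau_i+\eps\int_\V\big(W_\eps\Delta\tau_k+\partial_kW_\eps|\nabla\tau_k|^2\big).
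\end{equation*}
Summation over $k$ now yields
\begin{equation}\label{deriv}
 \frac1p\frac{\dd}{\dd t}\int_\V\Lambda_\eps=\int_\V W_\eps\Big|\sum_{i=0}^n\nabla\tau_i\Big|^2+\eps\sum_{k=0}^n\int_\V\big(W_\eps\Delta\tau_k+\partial_kW_\eps|\nabla\tau_k|^2\big).
\end{equation}

\emph{Step 3: the limit $\eps\to0$.} Let $\tau$ range over a compact subset of $(0,\infty)^{n+1}$ and let $\eps\leq1$. By symmetry it suffices to estimate the term $k=0$. Write $S=a^2+b^2+2ab\Theta$, where $a^2=\tau_0$, and $b^2=\tau_1\oplus_\beta\dots\oplus_\beta\tau_n$ is independent of $\Theta$. Then
\begin{equation*}
 |\partial_aS|\leq2\sqrt S\,,\qquad S\geq\tfrac12(a-b)^2+\tfrac12a^2(1-\Theta^2)\,,\qquad\E\,e^{-a^2(1-\Theta^2)/(4\eps)}\leq C\eps^{\beta+1/2}\,.
\end{equation*}
Using \eqref{weps} and $\sqrt{S/\eps}\leq e^{S/(2\eps)}$, we get
\begin{equation*}
 \eps\big(W_\eps+|\partial_0W_\eps|\big)\leq C\eps^{-\beta-1/2}\,\E\,e^{-S/(2\eps)}\leq C\,\E\,e^{-(a-b)^2/(4\eps)}\,.
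\end{equation*}
The right side is bounded, and it tends to zero because $b$ has no atoms by (A). By dominated convergence, the time integral of the last sum in \eqref{deriv} tends to zero.

Let $W(\tau)$ be the lower limit of $W_\eps(\tau')$ as $\eps\to0$ and $\tau'\to\tau$. This function is lower semicontinuous, and Fatou's lemma gives \eqref{diss} for smooth positive periodic solutions. To see the positivity of $W$, write $S=(a-b)^2+2ab(1+\Theta)$. Uniformly near an admissible tuple, (A) gives $\Prob(|a-b|<\sqrt\eps)\geq c\sqrt\eps$. Also $\Prob(1+\Theta<\eps)\geq c\,\eps^{\beta+1/2}$. On the intersection of these independent events $S\leq C\eps$, so \eqref{weps} is bounded below by a positive constant.

\emph{Step 4: general solutions.} Approximate the bounded functions $u_i(t_1)$ in $L^1$ by uniformly bounded, nonnegative, smooth functions with compact support. By (P1), each resulting tuple of solutions has bounded support on $[t_1,t_2]$. It can therefore be regarded as a tuple of solutions on a large torus, with the same values of $\Q$. We let the periods tend to infinity along the sequence, and add to the periodic data positive constants whose masses tend to zero.

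This produces uniformly bounded, smooth, positive periodic solutions $u^{(l)}$. By the $L^1$ contraction and \eqref{lip}, we have $u^{(l)}(t)\to u(t)$ in $L^1_{\rm loc}$ and $\Q(u^{(l)}(t))\to\Q(u(t))$ for $t\in[t_1,t_2]$. By (P2) the convergence is locally uniform in $\R^d\times(t_1,t_2)$. Near a point where $u_i>0$ the equations are then uniformly parabolic with uniformly H\"older coefficients, so the gradients converge as well, by Schauder estimates. Since $W$ is lower semicontinuous, Fatou's lemma gives \eqref{diss}.
\end{proof}

Proposition \ref{prop:diss} and the continuity of $\Q$ prove (i). By \eqref{affine} and (P3), $\Q(u(t))\to\Q(U_{s_0},\dots,U_{s_n})$ as $t\to\infty$, which proves (ii). The invariance \eqref{affine} also shows that the tuples \eqref{elliptic} give equality. It remains to prove the converse in (iii), and we start with a local statement.

\begin{proposition}\label{prop:rigid}
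Let $n\geq2$ and let $(s_0,\dots,s_n)$ be admissible. There is $\eta>0$ with the following property. Let $\tau_i\geq0$ be continuous on $\R^d$ and smooth where positive, with $\|\tau_i-(s_i-|x|^2)_+\|_\infty<\eta$. Suppose that
\begin{equation}\label{cauchy}
 \nabla\tau_0(x_0)+\dots+\nabla\tau_n(x_n)=0
\end{equation}
on the open set $\Omega\subset\V$ where $(\tau_0(x_0),\dots,\tau_n(x_n))$ is admissible. Then there are polynomials $q_i(x)=c_i-|K(x-v_i)|^2$, with $K$ invertible, $\sum v_i=0$ and $q_i(0)>0$, such that $\tau_i=q_i$ on the ellipsoid $\{q_i>0\}$.
\end{proposition}

\begin{proof}
For small $\eta$ the set $\Omega$ contains a fixed ball $O\subset\V$ around the origin. Let $\Omega'$ be the component of $\Omega$ containing $O$. Applying $\nabla_{x_k}-\nabla_{x_i}$ to \eqref{cauchy} gives $\nabla^2\tau_k(x_k)=\nabla^2\tau_i(x_i)$. Since $n\geq2$, the points $x_i$ and $x_k$ vary independently, so these Hessians are locally constant. Hence $\tau_i(x_i)=q_i(x_i)$ on $\Omega'$, for quadratic polynomials $q_i$ with a common Hessian.

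As $O$ is fixed, the coefficients of $q_i$ are within $C\eta$ of those of $s_i-|x|^2$. For small $\eta$ the $q_i$ thus have the stated form, where $\sum v_i=0$ follows from \eqref{cauchy}. Moreover $(c_0,\dots,c_n)$ is admissible and $(v_0,\dots,v_n)\in O$. Let $\Omega^q\subset\V$ be the set where $(q_0(x_0),\dots,q_n(x_n))$ is admissible. By continuity of the $\tau_i$, the open set $\Omega'$ is relatively closed in $\Omega^q$. So it is the component of $\Omega^q$ containing $(v_0,\dots,v_n)$.

Fix $k$. Choose a closed planar polygon, not contained in a line, with sides $(e_i,e_i')\in\R^2$ of squared lengths $c_i$. Rotate it so that $e_k=\sqrt{c_k}$. For a unit vector $\omega\in\R^d$ and $0\leq r<1$ put $x_i=v_i+re_iK^{-1}\omega$. Then $\sum x_i=0$ and
\begin{equation*}
 q_i(x_i)=(1-r^2)e_i^2+(e_i')^2\,.
\end{equation*}
These are the squared side lengths of an invertible linear image of the polygon, so they are admissible. Hence these paths stay in $\Omega'$. As $r$ and $\omega$ vary, $x_k$ covers the ellipsoid $\{q_k>0\}$.
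\end{proof}

Assume now that $(s_0,\dots,s_n)$ is admissible and that equality holds in (ii). Then $\Q(u(t))$ is constant. By \eqref{diss} and continuity, \eqref{cauchy} holds at every time $t>0$ wherever the values $\tau_i=u_i(x_i,t)^{p-1}$ are admissible. This condition is invariant under \eqref{affine}.

Call a tuple \emph{elliptic} if it has the form \eqref{elliptic}. Elliptic tuples form a closed set in $L^1$. Indeed, along a convergent sequence tightness bounds $A^{-1}$ and the $v_i$, and limit points of $A^{-1}$ are invertible because the limit measures have densities.

By (P3), Proposition \ref{prop:rigid} applies to a dilate of $u(t)$ for all $t\geq t_1$, if $t_1$ is large. At such times the component of $\{u_i(\cdot,t)>0\}$ containing the point $o=0$ is an ellipsoid, on which $\tau_i$ is a concave polynomial $q_i$.

We claim that there is no other component. Let $t\geq t_1$ and $u_i(x,t)>0$. Consider the set $J$ of times $t'\geq t$ at which $u_i$ is positive on the whole segment $[o,x]$. It is relatively open in $[t,\infty)$, and it is nonempty by (P3). At a limit of times in $J$, the function $\tau_i$ is concave on the segment, and it is positive at both ends by (P2). So $J$ is also closed, and therefore $t\in J$. This proves the claim, and $u_i(t)=(q_i)_+^\beta$. Since the $q_i$ have a common Hessian and their centers add up to zero, conservation of mass shows that $u(t)$ is elliptic for $t\geq t_1$.

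Let $t_0$ be the infimum of the times from which on $u(t)$ is elliptic. Then $u(t_0)$ is elliptic by closedness. Suppose that $t_0>0$. By (P2), $u(t)\to u(t_0)$ uniformly as $t\to t_0$. Hence, after the transformation \eqref{affine} that takes $u(t_0)$ to $(U_{s_0},\dots,U_{s_n})$, Proposition \ref{prop:rigid} applies for $t\in[t_0-\delta,t_0]$ with some $\delta>0$. We repeat the segment argument on $[t_0-\delta,\infty)$, with $o$ the center of $u_i(t_0)$. It shows that $u(t)$ is elliptic for all $t\geq t_0-\delta$, a contradiction. Thus $t_0=0$, and Theorem \ref{tm:flow} is proved.

\section{Proof of Theorem \ref{tm:main}}\label{sec:main}

Let $f_i$ be the density of $X_i$, and put $m_i=\kappa s_i^\nu$ and $u_i=m_if_i$. Let $h\in L^p$ be the density of $Z=X_1+\dots+X_n$. With $R$ uniform on $(0,1)$ and independent of everything else, define
\begin{equation*}
 \Sigma=u_1(X_1)^{p-1}\oplus_\beta\dots\oplus_\beta u_n(X_n)^{p-1}\,,\qquad T=R^{p-1}\Sigma\,.
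\end{equation*}
The R\'enyi entropies of the summands enter only through the mean of $T$. By \eqref{newton} and \eqref{tsallis},
\begin{equation}\label{mean}
 \E T=\frac1p\sum_{i=1}^nm_i^{p-1}\int_{\R^d}f_i^p\,\dd x\,,\qquad\text{so}\qquad\E\rho-\E T=\sum_{i=1}^n\Hc_{s_i}(X_i)\,.
\end{equation}

Let $g=g_\s$ and $\psi=g^{-1}(h)$. Then $h\psi$ is integrable by \eqref{growth}. For $\ell\in(-\infty,L)$ put
\begin{equation*}
 u_0^\ell(x)=\big(\ell-\psi(-x)\big)_+^\beta\,,\qquad m(\ell)=\int_{\R^d}u_0^\ell\,\dd x\,,\qquad G(\ell)=\E\,\frac{\mathbf 1_{\{\rho>\ell\}}}{\kappa\rho^\nu}>0\,.
\end{equation*}
The mass $m(\ell)$ is finite, because $h=g(\psi)\geq G(\ell)(\ell-\psi)_+^\beta$ by \eqref{profile}.

Given $Z$ and $\Sigma$, the event $\psi(Z)+T<\ell$ has probability $\min(1,u_0^\ell(-Z)/\Sigma^\beta)$. Hence \eqref{lambda}, Theorem \ref{tm:flow}(ii) and \eqref{value} give
\begin{equation}\label{level}
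 \Prob\big(\psi(Z)+T<\ell\big)=\frac{\Q(u_0^\ell,u_1,\dots,u_n)}{m_1\cdots m_n}\leq\E\min\Big(1,\frac{m(\ell)}{\kappa\rho^\nu}\Big)\leq\Prob(\rho\leq\ell)+G(\ell)\,m(\ell)\,.
\end{equation}
This is trivially true also when $m(\ell)=0$. We integrate \eqref{level} over $\ell<L$. The left side gives
\begin{equation}\label{left}
 \E\big(L-\psi(Z)-T\big)_+\geq L-\int_{\R^d}h\psi\,\dd x-\E T\,.
\end{equation}
On the right side the first term gives $L-\E\rho$. By Tonelli's theorem, the second gives
\begin{equation*}
 \int_{\R^d}\E\,\frac{(\rho-\psi(x))_+^{\beta+1}}{(\beta+1)\kappa\rho^\nu}\,\dd x=\int_{\R^d}\int_{\psi(x)}^Lg(z)\,\dd z\,\dd x\,.
\end{equation*}
Since $\int_0^hg^{-1}(w)\,\dd w=h\psi+\int_\psi^Lg(z)\,\dd z$, we arrive at $\Hc_\s(Z)\geq\E\rho-\E T$. In view of \eqref{mean}, this is \eqref{main}.

Suppose that $X_i=Y_i$. Then $\psi=\min(|x|^2,L)$ by Proposition \ref{prop:bar}. So $u_0^\ell=U_\ell$ for $0<\ell<L$ and $u_0^\ell=0$ for $\ell\leq0$, and both inequalities in \eqref{level} are equalities. Also $\psi(Z)+T\leq|Y|^2+\Sigma^*\leq L$ almost surely by \eqref{joint}, so \eqref{left} is an equality. This gives equality in \eqref{main}. It persists for $AY_i+v_i$ with $|\det A|=1$, because the entropies \eqref{gen} are invariant under volume preserving affine maps.

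Conversely, suppose that equality holds in \eqref{main}. Then both inequalities in \eqref{level} are equalities for almost every $\ell<L$. Take such an $\ell$ in the nonempty open interval where $(\ell,s_1,\dots,s_n)$ is admissible. The second equality means that, almost surely, $m(\ell)\geq\kappa\rho^\nu$ when $\rho\leq\ell$ and $m(\ell)\leq\kappa\rho^\nu$ when $\rho>\ell$. By (A) the density of $\rho$ is positive near $\ell$, so $m(\ell)=\kappa\ell^\nu$.

The first equality and Theorem \ref{tm:flow}(iii) now show that $(u_0^\ell,u_1,\dots,u_n)$ has the form \eqref{elliptic} with $s_0=\ell$. In particular $X_i$ has the law of $A^{-1}Y_i+v_i$. The number $|\det A|=\|u_1\|_\infty/s_1^\beta$ does not depend on $\ell$. Comparing essential suprema in the formula for $u_0^\ell$, we find
\begin{equation*}
 \ell-\operatorname*{ess\,inf}\psi=|\det A|^{p-1}\,\ell\,.
\end{equation*}
This holds for more than one value of $\ell$, so $|\det A|=1$. The proof of Theorem \ref{tm:main} is complete.

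\section{Conclusion}

For $1<p<\infty$, the porous medium equation behind the concavity theorems of \cite{SaTo14,Buk22} also proves an entropy power inequality for sums of independent vectors, and its self-similar profiles are the only extremals up to the natural symmetries. The two theorems are thus related as they are for the Shannon entropy, see Table \ref{tab}. The price is that the entropy of the sum depends on the parameters $\s$ of the summands, and the counterexample of \cite{JLPP19} shows that it cannot in general be replaced by $\renyi_p$. We do not determine the best constant in fixed dimension when $\B_p$ is used on both sides, and we do not treat orders $p<1$.

\begin{table}[h]
\centering
\caption{The Shannon case and the orders $1<p<\infty$}\label{tab}
\begin{tabular}{|l|c|c|}\hline
 & $p=1$ & $1<p<\infty$\\ \hline
flow & heat equation & porous medium equation\\ \hline
self-similar profiles & Gaussian & Barenblatt\\ \hline
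concavity along the flow & Costa \cite{Cos85} & Savar\'e and Toscani \cite{SaTo14}, Bukal \cite{Buk22}\\ \hline
EPI with equality at the profiles & Shannon and Stam \cite{Sha48,Sta59} & Theorem \ref{tm:main}, with $\Hc_\s$ for the sum\\ \hline
monotonicity behind the EPI & Stam \cite{Sta59} & Theorem \ref{tm:flow}\\ \hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{BCCT08} J.~Bennett, A.~Carbery, M.~Christ and T.~Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. {\em Geom.~Funct.~Anal.} 17 (2008), 1343--1415.

\bibitem{BoCh15} S.~G.~Bobkov and G.~P.~Chistyakov. Entropy power inequality for the R\'enyi entropy. {\em IEEE Trans.~Inform.~Theory} 61 (2015), 708--714.

\bibitem{BoMa17} S.~G.~Bobkov and A.~Marsiglietti. Variants of the entropy power inequality. {\em IEEE Trans.~Inform.~Theory} 63 (2017), 7747--7752.

\bibitem{BLL74} H.~J.~Brascamp, E.~H.~Lieb and J.~M.~Luttinger. A general rearrangement inequality for multiple integrals. {\em J.~Funct.~Anal.} 17 (1974), 227--237.

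\bibitem{Bre84} Y.~Brenier. Averaged multivalued solutions for scalar conservation laws. {\em SIAM J.~Numer.~Anal.} 21 (1984), 1013--1037.

\bibitem{Buk22} M.~Bukal. The concavity of generalized entropy powers. arXiv preprint, 2022.

\bibitem{Bur96} A.~Burchard. Cases of equality in the Riesz rearrangement inequality. {\em Ann.~of Math.} 143 (1996), 499--527.

\bibitem{CCL10} E.~A.~Carlen, J.~A.~Carrillo and M.~Loss. Hardy--Littlewood--Sobolev inequalities via fast diffusion flows. {\em Proc.~Natl.~Acad.~Sci.~USA} 107 (2010), 19696--19701.

\bibitem{CLL04} E.~A.~Carlen, E.~H.~Lieb and M.~Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. {\em J.~Geom.~Anal.} 14 (2004), 487--520.

\bibitem{CJMTU01} J.~A.~Carrillo, A.~J\"ungel, P.~A.~Markowich, G.~Toscani and A.~Unterreiter. Entropy dissipation methods for degenerate parabolic problems and generalized Sobolev inequalities. {\em Monatsh.~Math.} 133 (2001), 1--82.

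\bibitem{Chr17} M.~Christ. A sharpened Riesz--Sobolev inequality. arXiv:1706.02007.

\bibitem{Cos85} M.~Costa. A new entropy power inequality. {\em IEEE Trans.~Inform.~Theory} 31 (1985), 751--760.

\bibitem{JLPP19} B.~Jaye, G.~V.~Livshyts, G.~Paouris and P.~Pivovarov. Remarks on the R\'enyi entropy of a sum of IID random variables. arXiv:1904.08038.

\bibitem{JoVi07} O.~Johnson and C.~Vignat. Some results concerning maximum R\'enyi entropy distributions. {\em Ann.~Inst.~H.~Poincar\'e Probab.~Statist.} 43 (2007), 339--351.

\bibitem{Kin63} J.~F.~C.~Kingman. Random walks with spherical symmetry. {\em Acta Math.} 109 (1963), 11--53.

\bibitem{Kla07} B.~Klartag. Marginals of geometric inequalities. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math.~1910, Springer, 2007, 133--166.

\bibitem{Li18} J.~Li. R\'enyi entropy power inequality and a reverse. {\em Studia Math.} 242 (2018), 303--319.

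\bibitem{Lie78} E.~H.~Lieb. Proof of an entropy conjecture of Wehrl. {\em Comm.~Math.~Phys.} 62 (1978), 35--41.

\bibitem{MMX17} M.~Madiman, J.~Melbourne and P.~Xu. Rogozin's convolution inequality for locally compact groups. arXiv:1705.00642.

\bibitem{New84} W.~I.~Newman. A Lyapunov functional for the evolution of solutions to the porous medium equation to self-similarity.~I. {\em J.~Math.~Phys.} 25 (1984), 3120--3123.

\bibitem{Ral84} J.~Ralston. A Lyapunov functional for the evolution of solutions to the porous medium equation to self-similarity.~II. {\em J.~Math.~Phys.} 25 (1984), 3124--3127.

\bibitem{RaSa16} E.~Ram and I.~Sason. On R\'enyi entropy power inequalities. {\em IEEE Trans.~Inform.~Theory} 62 (2016), 6800--6815.

\bibitem{SaTo14} G.~Savar\'e and G.~Toscani. The concavity of R\'enyi entropy power. {\em IEEE Trans.~Inform.~Theory} 60 (2014), 2687--2693.

\bibitem{Sha48} C.~E.~Shannon. A mathematical theory of communication. {\em Bell System Tech.~J.} 27 (1948), 379--423, 623--656.

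\bibitem{Sta59} A.~J.~Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. {\em Information and Control} 2 (1959), 101--112.

\bibitem{Tos14} G.~Toscani. Heat equation and convolution inequalities. {\em Milan J.~Math.} 82 (2014), 183--212.

\bibitem{Vaz07} J.~L.~V\'azquez. {\em The Porous Medium Equation: Mathematical Theory}. Oxford University Press, 2007.

\bibitem{WaMa14} L.~Wang and M.~Madiman. Beyond the entropy power inequality, via rearrangements. {\em IEEE Trans.~Inform.~Theory} 60 (2014), 5116--5137.

\bibitem{WuLi26} H.~Wu and Y.~Li. Dimension-uniform sharpness in R\'enyi entropy power inequalities. arXiv:2612.24538.

\end{thebibliography}
\end{document}
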